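# Sharp Damping Conditions and Convergence Rates of Nonlinear Conjugate Gradient Methods for Set-Valued Mappings of Finite Cardinality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies nonlinear conjugate gradient methods for set optimization problems whose objective consists of finitely many smooth vector-valued functions, under the lower set less relation and a general ordering cone. Ghosh, Raushan, Peng and Yao proved the global convergence of a Dai–Yuan method with restarts, strong Wolfe steps and a damping factor $\eta<(1-\sigma)/(1+\sigma)$, where $\sigma$ is the curvature parameter. We give Dai–Yuan and Fletcher–Reeves methods that need no restart and only standard Wolfe steps, and we determine exactly how much damping they require. With nondecreasing factors $\eta_k\in[0,1]$, they are globally convergent if and only if $\sum_k(1-\eta_k)^2=\infty$. Their worst-case stationarity measure after $N$ iterations is of exact order $\big(\sum_{k\le N}(1-\eta_k)^2\big)^{-1/2}$. In contrast with vector optimization, the undamped methods can fail with exact line searches. This happens for two strongly convex selections on the plane, with iterates that accumulate on a circle of nonstationary points. We also give a corrected undamped parameter that is globally convergent under the standard Wolfe conditions and reduces to the classical Dai–Yuan parameter for a single real-valued function.

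**Keywords** Set optimization, Vector optimization, Conjugate gradient method, Wolfe conditions, Worst-case complexity.

**Mathematics Subject Classifications** 49J53, 90C29, 90C47.

## 1 Introduction

In set optimization, each decision is assigned a set of outcomes, and decisions are compared through a preorder on sets; see [7]. Objectives with finitely many outcomes arise in vector optimization with a finite uncertainty set. First-order methods for them use a steepest descent direction $u_k$, which vanishes exactly when the iterate $x_k$ is stationary. As in [6], we call a method *globally convergent* if it stops at a stationary point or satisfies $\liminf_k\|u_k\|=0$.

The work closest to ours falls into three groups.

- *Gradient methods for set optimization.* Bouza, Quintana and Tammer [1] introduced the steepest descent method. Raushan et al. [12] obtained the rate $O(1/\sqrt k)$ for proximal gradient methods.

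- *Conjugate gradient methods for set optimization.* Kumar et al. [8] studied the Fletcher–Reeves (FR) and conjugate descent (CD) parameters for finitely generated cones. Ghosh et al. [6] treated general cones with a scheme that contains a restart test. Their general result [6, Theorem 4.1] assumes descent directions $d_k$ with $\sum_k\|d_k\|^{-2}=\infty$. Their result for the Dai–Yuan (DY) parameter [6, Theorem 5.1] requires strong Wolfe steps and a damping factor $\eta<(1-\sigma)/(1+\sigma)$. Their Polak–Ribière–Polyak (PRP) and Hestenes–Stiefel (HS) results assume sufficient descent and a bounded level set. Raushan, Ghosh and Peng [13] later gave a Hager–Zhang method without restarts and proved asymptotic convergence on bounded level sets.

- *Conjugate gradient methods for vector optimization.* Lucambio Pérez and Prudente [9] introduced damped FR and DY methods. In [10], they record that every constant $\eta<1$ is admissible for DY. They also prove that the undamped DY method converges under the strong Wolfe conditions, and that the undamped FR method converges under sufficient descent. Both undamped methods can fail under the standard Wolfe conditions alone.

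Three questions motivate this paper.

- Can the restart in [6] be removed? This is posed in the conclusion of [6].
- At what rate do the methods converge? This is also posed there.
- Is damping really needed in set optimization, or is it dispensable with accurate line searches, as in [10]?

We answer all three for the DY and FR methods. Our main result, Theorem 6.3, states that for nondecreasing damping factors the worst case of $\min_{k\le N}\|u_k\|^2$ is of exact order
$$\Big(\sum_{k\le N}(1-\eta_k)^2\Big)^{-1}.$$
The upper bound requires no restart, no descent hypothesis, no bounded level set and no finite generator of the cone. It contains [6, Theorem 5.1] as a special case. The lower bound holds even with exact line searches. Thus the convergence theorems of [10] for the undamped methods do not extend to set optimization.

Section 2 collects the preliminaries, and Section 3 treats the Wolfe line searches. Section 4 presents the general scheme and its rate. Section 5 gives particular parameters, including a convergent undamped one. Section 6 constructs the worst-case examples, and Section 7 concludes.

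## 2 Preliminaries and terminologies

Let $K\subset\mathbb R^m$ be a closed, convex, pointed and solid cone, and fix $e\in\operatorname{int}(K)$. We write $y\preceq_K z$ if $z-y\in K$. For nonempty sets, we write $A\preceq^\ell B$ if $B\subseteq A+K$. The set $\operatorname{Min}(A,K)$ consists of the points $y\in A$ with $(y-K)\cap A=\{y\}$. Every finite set $A$ satisfies $A\subseteq\operatorname{Min}(A,K)+K$.

The Gerstewitz function $\psi_e(y):=\min\{t\in\mathbb R: y\preceq_K te\}$ is sublinear, monotone and Lipschitz continuous, and $\psi_e(y+te)=\psi_e(y)+t$; see [7]. We denote its Lipschitz constant by $\bar L$.

Given continuously differentiable *selections* $f^1,\dots,f^p:\mathbb R^n\to\mathbb R^m$, we consider
$$\preceq^\ell\text{-}\min_{x\in\mathbb R^n}\ F(x):=\{f^1(x),\dots,f^p(x)\}.\tag{SOP}$$

### 2.1 Optimality conditions

Enumerate the elements of $\operatorname{Min}(F(x),K)$. The *partition set* $P_x$ consists of the index tuples $a=(a_j)$ for which $f^{a_j}(x)$ is the $j$-th minimal element. For such a tuple, put
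$$\mathcal F^a(y,d):=\max_j\psi_e\big(\nabla f^{a_j}(y)^\top d\big),\qquad y,d\in\mathbb R^n.$$
A point $x$ is *stationary* if $\mathcal F^a(x,d)\ge0$ for all $a\in P_x$ and all $d$. Local weakly minimal solutions of (SOP) are stationary [1].

At an iterate $x_k$, choose
$$(a_k,u_k)\in\operatorname*{argmin}_{(a,u)\in P_{x_k}\times\mathbb R^n}\ \mathcal F^a(x_k,u)+\tfrac12\|u\|^2,\tag{1}$$
and write $\mathcal F^k:=\mathcal F^{a_k}$. Then $x_k$ is stationary if and only if $u_k=0$. The next lemma is standard; compare [10, Section 2].

**Lemma 2.1.** *We have $\mathcal F^k(x_k,u_k)=-\|u_k\|^2$. Moreover, $\mathcal F^k(x_k,d)\ge-u_k^\top d$ for all $d$, with equality if $m=1$.*

*Proof.* The function $h:=\mathcal F^k(x_k,\cdot)$ is sublinear, and $-u_k\in\partial h(u_k)$. Hence $h(d)\ge h(u_k)-u_k^\top(d-u_k)$ for all $d$. Taking $d=0$ and $d=2u_k$ gives the identity, and the inequality follows. If $m=1$, there is only one minimal element and $h$ is linear, so equality holds. ∎

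## 3 $K$-descent directions and Wolfe line searches

For a direction $d_k$, put
$$q_k:=-\mathcal F^k(x_k,d_k).$$
We call $d_k$ a *$K$-descent direction* if $q_k>0$. Fix $0<\rho<\sigma<1$. Following [6], a step $\alpha_k>0$, with $x_{k+1}=x_k+\alpha_kd_k$, satisfies the *standard Wolfe conditions* if
$$f^{a_{k,j}}(x_{k+1})\preceq_K f^{a_{k,j}}(x_k)-\rho\alpha_kq_k\,e\quad\text{for all }j,\tag{2}$$
$$\mathcal F^k(x_{k+1},d_k)\ge-\sigma q_k.\tag{3}$$
The *strong Wolfe conditions* replace (3) by $|\mathcal F^k(x_{k+1},d_k)|\le\sigma q_k$.

Let $\mathcal L:=\{x:F(x)\preceq^\ell F(x_0)\}$ and $G(x):=\min_i\psi_e(f^i(x))$. The following assumptions are in force in Sections 3–5.

**Assumption 3.1.** $\|\nabla f^i(y)-\nabla f^i(z)\|\le L\|y-z\|$ for all $i$ and all $y,z\in\mathcal L$.

**Assumption 3.2.** $\Delta:=G(x_0)-\inf_{\mathcal L}G$ is finite.

**Remark 3.1.** These follow from Assumptions 3.2 and 3.3 of [6]. The latter requires every $\preceq^\ell$-decreasing sequence of values of $F$ on $\mathcal L$ to have a bounded set as a lower bound. To see that this gives $\Delta<\infty$, suppose that $y_j\in\mathcal L$ and $G(y_j)\to-\infty$. The set $F(y_l)$ contains a point $\preceq_K G(y_l)e$. Hence, for each $j$, we have $F(y_l)\preceq^\ell F(y_j)$ for all large $l$. This produces a decreasing subsequence with no such lower bound.

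The next lemma is a quantitative form of [6, Theorems 3.1 and 3.2]. Its first-crossing argument is also used in [10, Proposition 2.3].

**Lemma 3.1.**

(i) *If $x_k\in\mathcal L$ and $q_k>0$, then a strong Wolfe step exists, and every step satisfying (2) gives $x_{k+1}\in\mathcal L$.*

(ii) *Every finite or infinite sequence of standard Wolfe steps along $K$-descent directions satisfies*
$$\sum_k\frac{q_k^2}{\|d_k\|^2}\le Z:=\frac{\bar LL\Delta}{\rho(1-\sigma)}.\tag{4}$$

*Proof.* Every point of $F(x_k)$ is dominated by some $f^{a_{k,j}}(x_k)$. Thus (2) implies
$$F(x_{k+1})\preceq^\ell F(x_k)\quad\text{and}\quad G(x_{k+1})\le G(x_k)-\rho\alpha_kq_k.\tag{5}$$

Let $h(\alpha):=\mathcal F^k(x_k+\alpha d_k,d_k)$. This function is continuous, and $h(0)<-\sigma q_k$. Suppose that $h\le-\sigma q_k$ on $[0,\alpha]$. Integrating the relation $\nabla f^{a_{k,j}}(x_k+td_k)^\top d_k\preceq_K-\sigma q_ke$ shows that the step $\alpha$ satisfies (2). By (5) and Assumption 3.2, this cannot happen for all $\alpha$. The first $\alpha$ with $h(\alpha)=-\sigma q_k$ is therefore a strong Wolfe step. This proves (i).

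By (3) and Assumption 3.1,
$$(1-\sigma)q_k\le\mathcal F^k(x_{k+1},d_k)-\mathcal F^k(x_k,d_k)\le\bar LL\alpha_k\|d_k\|^2.$$
By (5), $\rho\sum_k\alpha_kq_k\le\Delta$. These two estimates give (4). ∎

## 4 A general nonlinear conjugate gradient method

**Algorithm 1.**

- **Step 0.** Choose $x_0\in\mathbb R^n$ and $0<\rho<\sigma<1$. Set $k:=0$.
- **Step 1.** Compute $(a_k,u_k)$ by (1). If $u_k=0$, stop.
- **Step 2.** If $k=0$, set $d_0:=u_0$. Otherwise, choose $\beta_k\ge0$ and set $d_k:=u_k+\beta_kd_{k-1}$.
- **Step 3.** Find $\alpha_k>0$ satisfying (2) and (3). Set $x_{k+1}:=x_k+\alpha_kd_k$, increase $k$ by one, and go to Step 1.

The minimal selections can change between iterations. The previous direction therefore has two slopes at $x_k$:
$$\ell_k^-:=\mathcal F^{k-1}(x_k,d_{k-1}),\qquad \ell_k:=\mathcal F^k(x_k,d_{k-1}).$$
The line search controls only $\ell_k^-$. The algorithm of [6] restarts whenever $\ell_k>|\ell_k^-|$. We instead let $\ell_k$ enter the choice of $\beta_k$.

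A *damping sequence* is a sequence $0=\eta_0\le\eta_1\le\eta_2\le\dots\le1$. We put
$$\delta_k:=1-\eta_k,\qquad \Sigma_N:=\sum_{k=0}^N\delta_k^2\ge1.$$
We consider two conditions on $\beta_k\ge0$ for $k\ge1$. The first is
$$\beta_k(\ell_k+q_{k-1})\le\eta_k\|u_k\|^2.\tag{6}$$
The second, for a fixed $c\in(0,1]$, is
$$\beta_k\|u_{k-1}\|^2\le\eta_k\|u_k\|^2\quad\text{and}\quad\beta_k\ell_k\le(1-c)\|u_k\|^2.\tag{7}$$
Both can be checked before $d_k$ is formed.

### 4.1 Well-definedness of Algorithm 1

We treat (6) and (7) together through auxiliary weights, a device also used in [10, Theorem 4.3].

**Proposition 4.1.** *Suppose that (6) holds at every iteration, and put $w_k:=q_k$ and $c:=1$. Alternatively, suppose that (7) holds at every iteration, and put $w_k:=\|u_k\|^2$. In both cases, Algorithm 1 is well defined, $w_0=\|u_0\|^2$, and*
$$q_k\ge cw_k>0\quad(k\ge0),\qquad w_k\ge\delta_k\|u_k\|^2+\beta_kw_{k-1}\quad(k\ge1).\tag{8}$$

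*Proof.* We have $q_0=\|u_0\|^2>0$. For $k\ge1$, sublinearity and Lemma 2.1 give
$$q_k\ge\|u_k\|^2-\beta_k\ell_k.\tag{9}$$

Under (6), this yields $q_k\ge\delta_k\|u_k\|^2+\beta_kq_{k-1}$. By induction, $q_k>0$ if $\beta_k>0$. If $\beta_k=0$, then $q_k=\|u_k\|^2>0$.

Under (7), the second inequality and (9) give $q_k\ge c\|u_k\|^2$. The first inequality in (7) is exactly the recursion in (8).

In both cases, Lemma 3.1(i) provides the step in Step 3. ∎

### 4.2 Convergence analysis

**Theorem 4.1.** *In either case of Proposition 4.1, if Algorithm 1 reaches iteration $N$, then*
$$\min_{0\le k\le N}\|u_k\|^2\le\frac{\bar LL\Delta}{c^2\rho(1-\sigma)\,\Sigma_N}.\tag{10}$$
*In particular, the algorithm is globally convergent if $\Sigma_\infty=\infty$. If $\eta_k=\eta<1$ for all $k\ge1$, then $\|u_k\|<\varepsilon$ for some $k\le Z/\big(c(1-\eta)\varepsilon\big)^2$.*

*Proof.* We may assume that $u_0,\dots,u_N$ are nonzero. Put $\gamma_k:=\min_{j\le k}\|u_j\|$. We claim that
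$$\delta_k\gamma_k\|d_k\|\le w_k.$$
For $k=0$, both sides equal $\|u_0\|^2$. Let $k\ge1$. The sequences $\delta_k$ and $\gamma_k$ are nonincreasing, so the induction hypothesis and (8) give
$$\delta_k\gamma_k\|d_k\|\le\delta_k\|u_k\|^2+\beta_k\delta_{k-1}\gamma_{k-1}\|d_{k-1}\|\le\delta_k\|u_k\|^2+\beta_kw_{k-1}\le w_k.$$

Consequently, $q_k/\|d_k\|\ge c\,\delta_k\gamma_N$ for $k\le N$. Inserting this in (4) proves (10).

If the algorithm never stops and $\Sigma_\infty=\infty$, then $\gamma_N\to0$ while every $u_k$ is nonzero. Hence $\liminf_k\|u_k\|=0$. The last assertion follows from $\Sigma_N\ge(N+1)(1-\eta)^2$. ∎

## 5 Special conjugate gradient methods

Define
$$\beta_k^{\rm DY}:=\frac{\|u_k\|^2}{\max\{\ell_k^-,\ell_k\}+q_{k-1}}.$$
By (3), the denominator is at least $(1-\sigma)q_{k-1}>0$. The maximum of the two slopes also appears in the Hager–Zhang parameter of [13]. When $\ell_k\le\ell_k^-$, and in particular when $a_k=a_{k-1}$, this is the DY parameter of [6].

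We consider the following choices.

- *Damped DY:* $\beta_k:=\eta_k\beta_k^{\rm DY}$.
- *Damped FR:* $\beta_k:=\min\big\{\eta_k\|u_k\|^2/\|u_{k-1}\|^2,\ (1-c)\|u_k\|^2/\ell_k\big\}$, where $c\in(0,1)$ and the second term is omitted if $\ell_k\le0$.
- *Truncated PRP or HS*, in the manner of the hybrid method of [3]: $\beta_k:=\max\{0,\min\{\tilde\beta_k,\eta_k\beta_k^{\rm DY}\}\}$, where $\tilde\beta_k$ is the PRP or HS parameter of [6].

**Theorem 5.1.** *Each of these methods satisfies (10), with $c=1$ for the first and the third. The restarted DY method of [6, Theorem 5.1], with factor $\eta<(1-\sigma)/(1+\sigma)$, also satisfies (10), with $c=1$ and $\eta_k=\eta(1+\sigma)/(1-\sigma)<1$ for $k\ge1$.*

*Proof.* The first and third choices satisfy (6), and the second satisfies (7).

In the method of [6], a restart means $\beta_k=0$, which satisfies (6). At every other iteration, the strong Wolfe conditions give $\ell_k\le|\ell_k^-|\le\sigma q_{k-1}$, and $\beta_k=\eta\|u_k\|^2/(\ell_k^-+q_{k-1})$. Hence
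$$\beta_k(\ell_k+q_{k-1})\le\eta\,\frac{1+\sigma}{1-\sigma}\,\|u_k\|^2,$$
which is (6). Theorem 4.1 applies in all cases. ∎

Section 6 shows that the choice $\beta_k=\beta_k^{\rm DY}$ can fail. It can be repaired by taking into account the quantity
$$\nu_k:=\ell_k+u_k^\top d_{k-1}.$$
By Lemma 2.1, $\nu_k\ge0$, and $\nu_k=0$ when $m=1$.

**Theorem 5.2.** *Let $\mu>0$ and*
$$\beta_k:=\frac{\|u_k\|^2}{\max\{\ell_k^-+q_{k-1},\ \ell_k+q_{k-1},\ \ell_k+\mu\nu_k\}}.$$
*Then Algorithm 1 is well defined and globally convergent, and*
$$\min_{0\le k\le N}\|u_k\|^2\le\frac{(1+1/\mu)^2Z}{\log(N+2)}.$$
*If $m=1$, then $\beta_k=\beta_k^{\rm DY}$. If $m=p=1$, this is the parameter of Dai and Yuan [2].*

*Proof.* Condition (6) holds with $\eta_k=1$, so the algorithm is well defined. We adapt the argument of [2]. Put $M:=1+1/\mu$ and $\hat q_k:=\|u_k\|^2-\beta_k\ell_k$. By (9) and the definition of $\beta_k$,
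$$q_k\ge\hat q_k\ge\beta_k\max\{q_{k-1},\mu\nu_k\}>0.$$
Since $u_k^\top d_{k-1}=\nu_k-\ell_k$, we obtain
$$\begin{aligned}\|d_k\|^2&=2\hat q_k-\|u_k\|^2+2\beta_k\nu_k+\beta_k^2\|d_{k-1}\|^2\\&\le2M\hat q_k-\|u_k\|^2+\beta_k^2\|d_{k-1}\|^2\\&\le\frac{M^2\hat q_k^2}{\|u_k\|^2}+\beta_k^2\|d_{k-1}\|^2.\end{aligned}$$
Dividing by $q_k^2$ gives
$$\frac{\|d_k\|^2}{q_k^2}\le\frac{M^2}{\|u_k\|^2}+\frac{\|d_{k-1}\|^2}{q_{k-1}^2}.$$
Thus $\|d_k\|^2/q_k^2\le M^2(k+1)/\gamma_N^2$ for $k\le N$, where $\gamma_N=\min_{j\le N}\|u_j\|$. The bound follows from (4) and $\sum_{k=0}^N(k+1)^{-1}\ge\log(N+2)$. The last two assertions follow from $\nu_k=0$ for $m=1$. ∎

## 6 Worst-case examples

In the examples, $m=2$, $K=\mathbb R^2_+$ and $e=(1,1)^\top$. Then $\psi_e(y)=\max\{y_1,y_2\}$ and $\bar L=1$. Also, $-u_k$ is the point of least norm in the convex hull of the gradients at $x_k$ of the components of the selections in $a_k$.

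We call a run of Algorithm 1 *exact* if, at every iteration considered, (2) holds and
$$q_k=\|u_k\|^2,\qquad\ell_{k+1}^-=\ell_{k+1}=0,\qquad\beta_k=\eta_k\frac{\|u_k\|^2}{\|u_{k-1}\|^2}\ \ (k\ge1).\tag{11}$$
Such a run satisfies the strong Wolfe conditions for every $\sigma\in(\rho,1)$. It is a run of both the damped DY and the damped FR method, and also of the damped CD rule $\beta_k=\eta_k\|u_k\|^2/q_{k-1}$. The restart test of [6] is never triggered, and the DY parameter of [6] equals $\beta_k^{\rm DY}$. The examples therefore apply to the algorithm of [6] as well.

Both constructions use one selection that decreases slowly along the iterates. Other selections become minimal in turn. Each has a component that decreases quickly while the selection is minimal and rises again while it is dominated. This cannot occur when $p=1$.

We first record an inequality of Hardy type.

**Lemma 6.1.** *Let $\kappa>0$, $T_0\ge\kappa$ and $T_k\ge\kappa+\eta_kT_{k-1}$ for $k\ge1$. Then $\sum_{k=0}^NT_k^{-2}\le3\Sigma_N/\kappa^2$.*

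*Proof.* By scaling and comparison, we may assume that $\kappa=1$ and that all the hypotheses are equalities. Since $\eta_k$ is nondecreasing, induction shows that $T_k$ is nondecreasing. With $y_k:=1/T_k$, the recursion gives
$$y_k^2\le y_ky_{k-1}=y_{k-1}-y_k+\delta_ky_k\qquad(k\ge1).$$
Also $y_0^2=\delta_0y_0=1$. Hence $Y:=\sum_{k=0}^Ny_k^2$ satisfies
$$Y\le1+\sum_{k=0}^N\delta_ky_k\le1+\tfrac12(Y+\Sigma_N).$$
Therefore $Y\le2+\Sigma_N\le3\Sigma_N$. ∎

### 6.1 The rate is attained

We use Whitney's extension theorem in the following form [14, Chapter VI, Theorem 4]. Let $E\subset\mathbb R^3$ be closed. Suppose that $y:E\to\mathbb R$ and $\xi:E\to\mathbb R^3$ are bounded by $M$, and that for all $x,x'\in E$,
$$\|\xi(x')-\xi(x)\|\le M\|x'-x\|,\qquad|y(x')-y(x)-\xi(x)^\top(x'-x)|\le M\|x'-x\|^2.$$
Then there is a $C^1$ function on $\mathbb R^3$ with values $y$ and gradients $\xi$ on $E$. Its supremum norm and the Lipschitz constant of its gradient are at most an absolute constant times $M$.

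**Theorem 6.1.** *There is an absolute constant $c_0>0$ with the following property. Let $\{\eta_k\}$ be a damping sequence, let $\rho\in(0,1)$ and $L,D>0$, and let $N\le\infty$ satisfy $\Sigma_N<\infty$. Then there is a problem with $n=p=3$ and $m=2$ such that:*

(i) *every $\nabla f^i$ is $L$-Lipschitz continuous on $\mathbb R^3$;*

(ii) *all components of all selections take their values in one interval of length $D$, so that $\Delta\le D$;*

(iii) *there is an exact run with $\|u_k\|^2=c_0LD/\Sigma_N$ for all $k\le N$.*

*Proof.* All constants implied by $O(\cdot)$ are absolute.

*Step 1: The iterates.* Define
$$T_0:=1,\qquad T_k:=1+\eta_k\sqrt{1+T_{k-1}^2},\qquad\vartheta_k:=\arctan(1/T_k)\in(0,\pi/4].$$
By induction, $T_{k-1}\le T_k\le T_{k-1}+2$. Thus $\vartheta_k$ is nonincreasing and $\sum_k\vartheta_k=\infty$. By Lemma 6.1, $\sum_{k\le N}\vartheta_k^2\le3\Sigma_N$.

Define $h_k\in(0,\pi/2]$ by $\sin(h_k/2)=\sqrt2\sin(\vartheta_k/2)$. The right side is at most $\sin\vartheta_k$, so $h_k\le2\vartheta_k$. Put $\lambda_{-1}:=0$, $\lambda_k:=\lambda_{k-1}+h_k$, and
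$$v_k:=\tfrac1{\sqrt2}(\cos\lambda_k,\sin\lambda_k,1)^\top,\qquad k\ge-1.$$
These are unit vectors, and
$$v_k-v_{k-1}=2\sin(\vartheta_k/2)\,\big(-\sin(\lambda_k-h_k/2),\ \cos(\lambda_k-h_k/2),\ 0\big)^\top.$$
The angle between $v_{k-1}$ and $v_k$ is therefore $\vartheta_k$. Hence there is a unit vector $g_k\perp v_{k-1}$ with
$$v_k=\cos\vartheta_k\,v_{k-1}-\sin\vartheta_k\,g_k=\frac{T_kv_{k-1}-g_k}{\sqrt{1+T_k^2}}.\tag{12}$$
Solving for $g_k$ gives
$$g_k=-\frac{v_k-v_{k-1}}{\sin\vartheta_k}-\tan(\vartheta_k/2)\,v_{k-1}=(\sin\lambda_k,-\cos\lambda_k,0)^\top+O(\vartheta_k).$$
Since $\vartheta_{k+1}\le\vartheta_k$, it follows that $\|g_{k+1}-g_k\|=O(\vartheta_k)$.

Set $x_0:=0$, $x_{k+1}:=x_k+\vartheta_kv_k$ and $s_k:=\sum_{j<k}\vartheta_j$. The third coordinate of $x_k$ is $z_k=s_k/\sqrt2$. Thus $E:=\{x_k:k\ge0\}$ is closed, and $|s_k-s_j|\le\sqrt2\,\|x_k-x_j\|$.

*Step 2: Interpolation.* Suppose that data $(y_k,\xi_k)$ are $O(1)$ and satisfy
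$$\|\xi_{k+1}-\xi_k\|=O(\vartheta_k),\qquad y_{k+1}-y_k-\vartheta_k\xi_k^\top v_k=O(\vartheta_k^2).\tag{13}$$
Let $j\ne k$ and $S:=|s_k-s_j|$. Summing (13) gives $\|\xi_k-\xi_j\|=O(S)$. Up to sign, $y_k-y_j-\xi_j^\top(x_k-x_j)$ is the sum, over the steps $i$ between the two points, of
$$y_{i+1}-y_i-\vartheta_i\xi_j^\top v_i=O(\vartheta_i^2)+\vartheta_i\,O(S).$$
This sum is $O(S^2)$. Whitney's theorem therefore interpolates the data at the points $x_k$ by an $O(1)$ function whose gradient is $O(1)$-Lipschitz.

Fix a smooth $6$-periodic function $\chi_1\ge1$ with $\chi_1'=-1$ on $[0,4]$, and put $\chi_2(s):=\chi_1(s-3)$. Let $i(k):=1$ if $s_k\bmod6\in[0,3)$, and $i(k):=2$ otherwise. Since $\vartheta_k<1$, we have $\chi_{i(k)}'=-1$ on $[s_k,s_{k+1}]$.

For $i=1,2$, prescribe the following data.

| Function | Value at $x_k$ | Gradient at $x_k$ |
|---|---|---|
| $W$ | $0$ | $g_k$ |
| $V_i$ | $-\vartheta_k^2$ if $i=i(k)$, and $\vartheta_k^2$ otherwise | $0$ |
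| $W_i$ | $\frac12\chi_i(s_k)$ | $\frac12\big(g_k+\chi_i'(s_k)v_{k-1}\big)$ |

Each row satisfies (13). This follows from $g_k^\top v_k=-\sin\vartheta_k$, $v_{k-1}^\top v_k=\cos\vartheta_k$, the monotonicity of $\vartheta_k$, and Taylor's formula for $\chi_i$. Let $W$, $V_i$ and $W_i$ be the resulting functions.

Next, let $\Phi$ be the $C^1$ function of the third coordinate with
$$\Phi(z_k)=-3\sum_{j<k}\vartheta_j^2,\qquad\Phi'(z_k)=0\qquad(0\le k\le N+1),$$
which is cubic between consecutive nodes and constant beyond the extreme ones. Then $|\Phi''|\le36$ between the nodes, and $-9\Sigma_N\le\Phi\le0$. Define
$$f^i:=(\Phi+W+V_i,\ \Phi+W_i)^\top\quad(i=1,2),\qquad f^3:=(\Phi+W,\ \Phi+W)^\top.$$
For an absolute constant $C$, the Jacobians are $C$-Lipschitz, and all values lie in an interval of length $C\Sigma_N$.

*Step 3: The run.* Let $k\le N+1$. By the table, the minimal elements of $F(x_k)$ are exactly $f^3(x_k)$ and $f^{i(k)}(x_k)$. The gradients of their components are $g_k$ and $\frac12(g_k-v_{k-1})$. The second vector is the point of least norm on the segment joining the two. Therefore
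$$u_k=\tfrac12(v_{k-1}-g_k),\qquad\|u_k\|^2=\tfrac12.$$

Put $d_k:=\frac12(T_kv_{k-1}-g_k)$. By (12), $d_k=\frac12\sqrt{1+T_k^2}\,v_k$. The recursion for $T_k$ then gives $d_0=u_0$ and $d_k=u_k+\eta_kd_{k-1}$. Moreover,
$$g_k^\top d_k=-\tfrac12,\qquad\tfrac12(g_k-v_{k-1})^\top d_k=-\tfrac14(1+T_k)\le-\tfrac12,$$
so $q_k=\frac12$.

Now let $k\le N$. The step $\alpha_k:=2\vartheta_k\sin\vartheta_k$ leads from $x_k$ to $x_{k+1}$. At $x_{k+1}$, the components of $f^3$, $f^{i(k)}$ and $f^{i(k+1)}$ have the gradients $g_{k+1}$ and $\frac12(g_{k+1}-v_k)$. Their inner products with $d_k$ are zero and negative, respectively. Hence $\ell_{k+1}^-=\ell_{k+1}=0$.

Every component of $f^3$ and $f^{i(k)}$ decreases by at least $\vartheta_k^2\ge\alpha_kq_k$ in this step. Thus (2) holds, and the run is exact.

*Step 4: Scaling.* Replace $f^i(x)$ by $Af^i(x/B)$, where $A:=D/(C\Sigma_N)$ and $B^2:=AC/L$. This multiplies $x_k$ by $B$, the vectors $u_k$ and $d_k$ by $A/B$, and $\alpha_k$ by $B^2/A$. It preserves (2) and (11). Assertions (i) and (ii) now hold, and $\|u_k\|^2=A^2/(2B^2)=LD/(2C^2\Sigma_N)$. ∎

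### 6.2 Failure on strongly convex problems in the plane

For $N=\infty$, the iterates in Theorem 6.1 are unbounded. We now show that failure also occurs on a compact level set, with selections that are almost perfectly conditioned. The example builds on Powell's observation [11] that the FR method can spiral slowly on a quadratic function of two variables.

**Theorem 6.2.** *Let $\Sigma_\infty<\infty$, $0<\rho<\frac12$ and $0<\epsilon\le1-2\rho$. There is a problem with $n=m=2$ and $p=9$ such that:*

(i) *every component of every selection is $C^\infty$, and the eigenvalues of its Hessian lie in $[1-\epsilon,1+\epsilon]$ on all of $\mathbb R^2$;*

(ii) *there is an infinite exact run with $\inf_k\|u_k\|>0$;*

(iii) *the accumulation points of this run form a circle, and none of them is stationary.*

*If $\eta_k=1$ for all $k\ge1$, one can take $p=2$.*

*Proof.* Let $J$ be the counterclockwise rotation by $\pi/2$. We use unit vectors $b_1,\dots,b_{p-1}$, called anchors. In the general case, take eight equally spaced anchors. For the last assertion, take a single anchor.

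An anchor is *active* at $x\ne0$ if the counterclockwise angle from $x$ to it lies in $[\pi/8,3\pi/8)$. With eight anchors, exactly one is active at every $x\neq0$.

*Step 1: The iterates.* Choose a unit vector $x_0$ for which the angle to $b_1$ is $\pi/4$. Given $x_k\ne0$, let $\lambda_k$ be the angle to the active anchor, and put $\lambda_k:=\pi/2$ if there is none. At an active anchor, $\frac25<\cot\lambda_k<\frac52$. With $T_{-1}:=0$ and $r_k:=\|x_k\|$, define
$$T_k:=\cot\lambda_k+\eta_kT_{k-1},\qquad\hat d_k:=\frac{T_kJx_k-x_k}{r_k^2},\qquad x_{k+1}:=x_k+\frac{r_k^2}{1+T_k^2}\,\hat d_k.$$
In both cases, $\frac25<T_k\le\frac52(k+1)$. Direct computation gives
$$x_{k+1}=\frac{T_k(T_kx_k+Jx_k)}{1+T_k^2},\qquad r_{k+1}^2=\frac{r_k^2}{1+T_k^{-2}},\qquad\hat d_k=\frac{T_kJx_{k+1}}{r_{k+1}^2}.\tag{14}$$
Each step increases the polar angle by $\vartheta_k:=\arctan(1/T_k)$. The total angle $s_k:=\sum_{j<k}\vartheta_j$ tends to infinity.

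We claim that $\sum_kT_k^{-2}<\infty$. With eight anchors, this is Lemma 6.1 with $\kappa=\frac25$.

With one anchor and $\eta_k=1$ for $k\ge1$, the sequence $T_k$ is nondecreasing and $T_0=1$. Thus $\vartheta_k$ is nonincreasing and at most $\pi/4$. The anchor is active exactly when $s_k\in(-\pi/8,\pi/8]+2\pi\mathbb Z$. Let $k_j$ be the first index with $s_k\ge(2j+1)\pi$. Between the indices $k_j$ and $k_{j+1}$, the angle crosses one of these intervals in steps of at most $\vartheta_{k_j}$. The anchor is therefore active at least
$$\Big\lfloor\frac{\pi}{4\vartheta_{k_j}}\Big\rfloor\ge\frac{\pi}{8\vartheta_{k_j}}\ge\frac\pi8\,T_{k_j}$$
times, and each time $T_k$ increases by more than $\frac25$. Hence $T_{k_{j+1}}\ge(1+\pi/20)T_{k_j}$. On the other hand,
$$\sum_{k_j\le k<k_{j+1}}\vartheta_k^2\le\vartheta_{k_j}(s_{k_{j+1}}-s_{k_j})\le\frac{3\pi}{T_{k_j}}.$$
Summing over $j$ and using $1/T_k\le4\vartheta_k/\pi$ proves the claim.

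By (14), $r_k$ decreases strictly from $1$ to a limit $r_\infty>0$. Since $\vartheta_k\to0$ and $s_k\to\infty$, the accumulation points of $\{x_k\}$ are exactly the points of norm $r_\infty$.

*Step 2: The selections.* Put $\varphi(x):=\frac12\|x\|^2$, $t_k:=\varphi(x_k)$ and $t_\infty:=\frac12r_\infty^2$. Choose pairwise disjoint closed intervals in $(t_\infty,1)$ centred at the points $t_k$. On the $k$-th interval, take a smooth bump that equals a positive constant near $t_k$. Scale it so that the bump and its derivatives up to order $k+2$ are bounded by $2^{-k}\epsilon/3$.

Let $\zeta_i$ be the sum of these bumps, where the $k$-th one has a minus sign if $b_i$ is active at $x_k$ and a plus sign otherwise. Then $\zeta_i$ is $C^\infty$, it vanishes outside $(t_\infty,1)$, and
$$\zeta_i'(t_k)=0,\qquad|\zeta_i'|,\,|\zeta_i''|\le\epsilon/3.$$
Define
$$f^i(x):=\begin{pmatrix}\varphi(x)+\zeta_i(\varphi(x))\\ \frac12\|x-b_i\|^2+1\end{pmatrix}\quad(i<p),\qquad f^p(x):=\begin{pmatrix}\varphi(x)\\ \varphi(x)\end{pmatrix}.$$
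The Hessian of $\zeta_i\circ\varphi$ is $\zeta_i'I+\zeta_i''xx^\top$. Its norm is at most $\epsilon$, because $\|x\|^2\le2$ on its support. This proves (i). In particular, $\mathcal L$ is compact and Assumptions 3.1 and 3.2 hold.

*Step 3: The run.* On the unit disc, the second component of each $f^i$ with $i<p$ exceeds $\varphi$. Hence the minimal elements of $F(x_k)$ are $f^p(x_k)$ and, if an anchor $b=b_i$ is active, $f^i(x_k)$.

Suppose that $b$ is active. Then $b=(\cos\lambda_k\,x_k+\sin\lambda_k\,Jx_k)/r_k$, and the relevant gradients are $x_k$ and $x_k-b$. Since $x_k^\top b\in(0,1)$, the point of least norm on their segment is $x_k-(x_k^\top b)b$. If no anchor is active, then $u_k=-x_k$. In both cases,
$$\|u_k\|=r_k\sin\lambda_k\ge r_\infty\sin\frac\pi8,\qquad\frac{u_k}{\|u_k\|^2}=\frac{\cot\lambda_k\,Jx_k-x_k}{r_k^2}.$$

Put $d_k:=\|u_k\|^2\hat d_k$. Then $d_0=u_0$. By (14), $\hat d_k=u_k/\|u_k\|^2+\eta_k\hat d_{k-1}$ for $k\ge1$. Thus $d_k=u_k+\beta_kd_{k-1}$ with $\beta_k$ as in (11).

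We have $x_k^\top\hat d_k=-1$. If $b$ is active at $x_k$, then
$$b^\top\hat d_k=(T_k\sin\lambda_k-\cos\lambda_k)/r_k\ge0.\tag{15}$$
Hence $q_k=\|u_k\|^2$.

By (14), $x_{k+1}^\top d_k=0$. Together with (15), this gives $\ell_{k+1}^-=0$. An anchor that is active at $x_{k+1}$ has a positive inner product with $Jx_{k+1}$, and hence with $d_k$. Thus $\ell_{k+1}=0$ as well.

The step from $x_k$ to $x_{k+1}$ satisfies
$$\alpha_kq_k=\frac{r_k^2}{1+T_k^2}=2(t_k-t_{k+1}).$$
The components of $f^p$ decrease by $t_k-t_{k+1}$. By (15), the second component of the active selection decreases by at least this amount. Its first component decreases by at least $(1-\epsilon)(t_k-t_{k+1})\ge\rho\alpha_kq_k$. Thus (2) holds, which proves (ii).

Finally, let $\|\bar x\|=r_\infty$. Since $\zeta_i(t_\infty)=0$, the point $f^p(\bar x)$ dominates, and differs from, every other $f^i(\bar x)$. So it is the only minimal element, and $-\bar x$ is a $K$-descent direction at $\bar x$. This proves (iii). ∎

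**Remark 6.1.** By strong convexity, $\alpha\mapsto\mathcal F^k(x_k+\alpha d_k,d_k)$ is strictly increasing. The run in Theorem 6.2 is therefore the only one that an exact line search produces from $x_0$. It satisfies every hypothesis of [6, Theorem 4.1] except $\sum_k\|d_k\|^{-2}=\infty$, so that hypothesis cannot be dropped.

**Remark 6.2.** For the undamped DY method with strong Wolfe steps, the sizes $n=m=p=2$ are the smallest at which such a failure can occur. If $p=1$, the method converges by [10, Theorem 6.1], which assumes a Lipschitz Jacobian on the convex hull of the level set and a lower bound on the objective there. If $m=1$, it converges by Theorem 5.2. If $n=1$, then $d_k$ is a positive multiple of $u_k$, so $q_k/\|d_k\|=\|u_k\|$ and (4) gives convergence.

### 6.3 The exact damping threshold

**Theorem 6.3.** *Fix $0<\rho<\sigma<1$ and a damping sequence $\{\eta_k\}$. Consider the damped DY method or the damped FR method of Section 5.*

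(i) *The method is globally convergent for all problems satisfying Assumptions 3.1 and 3.2, and for all standard Wolfe steps, if and only if*
$$\sum_{k\ge0}(1-\eta_k)^2=\infty.$$

(ii) *Let $R_N$ be the supremum of $\min_{k\le N}\|u_k\|^2$ over all such runs on problems with $\bar LL\le\Lambda$ and $\Delta\le D$. Then*
$$c_0\,\frac{\Lambda D}{\Sigma_N}\le R_N\le\frac1{c^2\rho(1-\sigma)}\,\frac{\Lambda D}{\Sigma_N},$$
*where $c_0>0$ is absolute and $c=1$ for the DY method.*

*Both assertions remain true if only strong Wolfe steps, or only Wolfe steps with $\mathcal F^k(x_{k+1},d_k)=0$, are allowed.*

*Proof.* Theorem 5.1 gives the sufficiency in (i) and the upper bound in (ii). Theorem 6.1 with $N=\infty$ gives the necessity in (i). With finite $N$ and $L=\Lambda$, it gives the lower bound in (ii). Its runs are exact, which proves the last statement. ∎

For example, a constant factor $\eta$ is admissible exactly when $\eta<1$. For fixed $\rho$, $\sigma$, $c$, $\Lambda$ and $D$, and small $\varepsilon$, the worst-case number of iterations needed to reach $\|u_k\|<\varepsilon$ is then of order $(1-\eta)^{-2}\varepsilon^{-2}$. The factors $\eta_k=1-(k+1)^{-\theta}$ with $\theta>0$ are admissible exactly when $\theta\le\frac12$.

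## 7 Conclusion

We have given DY and FR methods for (SOP) that need no restart and only standard Wolfe steps. For these methods, we have found the exact condition on nondecreasing damping factors for global convergence, together with the exact order of the worst-case rate (Theorem 6.3). Without damping, they can fail with exact line searches on strongly convex selections (Theorem 6.2). A correction that vanishes for scalar objectives restores the convergence of the undamped DY method (Theorem 5.2).

The following issues are not settled here.

- As in [6], the convergence results concern $\|u_k\|$. This measure can be discontinuous in $x$, and we do not claim that accumulation points are stationary.
- Our rate covers the PRP and HS parameters only after truncation.
- We have made no numerical comparison of the proposed parameters.

## References

[1] G. Bouza, E. Quintana, C. Tammer, A steepest descent method for set optimization problems with set-valued mappings of finite cardinality. *J. Optim. Theory Appl.* 190 (2021), 711–743.

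[2] Y.-H. Dai, Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property. *SIAM J. Optim.* 10 (1999), 177–182.

[3] Y.-H. Dai, Y. Yuan, An efficient hybrid conjugate gradient method for unconstrained optimization. *Ann. Oper. Res.* 103 (2001), 33–47.

[4] R. Fletcher, *Practical Methods of Optimization*, 2nd ed. Wiley, 1987. (Source of the CD parameter.)

[5] R. Fletcher, C. M. Reeves, Function minimization by conjugate gradients. *Comput. J.* 7 (1964), 149–154. (Source of the FR parameter.)

[6] D. Ghosh, R. Raushan, Z.-Y. Peng, J.-C. Yao, Nonlinear conjugate gradient methods for optimization of set-valued mappings of finite cardinality. arXiv:2412.20168 (2024).

[7] A. A. Khan, C. Tammer, C. Zălinescu, *Set-Valued Optimization*. Springer, 2015.

[8] K. Kumar, D. Ghosh, J.-C. Yao, X. Zhao, Nonlinear conjugate gradient methods for unconstrained set optimization problems whose objective functions have finite cardinality. *Optimization* (2024).

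[9] L. R. Lucambio Pérez, L. F. Prudente, Nonlinear conjugate gradient methods for vector optimization. *SIAM J. Optim.* 28 (2018), 2690–2720.

[10] L. R. Lucambio Pérez, L. F. Prudente, On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization. arXiv:2611.37617 (2026).

[11] M. J. D. Powell, Restart procedures for the conjugate gradient method. *Math. Program.* 12 (1977), 241–254.

[12] R. Raushan, D. Ghosh, Anshika, V. Vetrivel, Proximal gradient methods for unconstrained set optimization problems with set-valued maps of finite cardinality. arXiv:2607.25252 (2026).

[13] R. Raushan, D. Ghosh, Z.-Y. Peng, Hager-Zhang conjugate gradient method for set optimization with set-valued objective map of finite cardinality. arXiv:2607.13383 (2026).

[14] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
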